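# Sharp Error Exponents for Quantum Universal Hypothesis Testing with Limited Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Grootveld, Yang, Chen, Gandikota and Pollack showed that a nominal state $\rho$ in dimension $d$ can be tested against an unknown state $\sigma$ with type II error exponent $c\|\rho-\sigma\|_1^2$, where $c=1/(86d^3)$ for independent measurements. We study the best possible $c$ when the tester adaptively measures at most $t$ copies at a time, in both the one-sample and two-sample problems. For $t=1$ and even $d$, it is exactly $1/(2(d+1))$. Whenever $t=o(d^2)$, it is asymptotic to $\kappa_t/(2d)$, where $\kappa_t\sim\frac{256}{27\pi^2}\sqrt t$ is a moment of the Plancherel measure. For $t\gg d^2$, it tends to $1/4$, the optimum for unrestricted measurements. For all $t$ and $d$, it has order $\min\{1,\sqrt t/d\}$. We also find the best single-copy constant for each nominal state, up to an absolute factor.

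## 1 Introduction

Quantum hypothesis testing began with Helstrom's work on deciding between two known states [1]. In the asymmetric setting, the quantum Stein's lemma identifies the best type II error exponent as the relative entropy [2]. Classically, Hoeffding showed that this exponent can be reached without knowing the alternative [3].

Grootveld et al. [4] formulated the quantum version of Hoeffding's problem, quantum universal hypothesis testing (QUHT). Using tomography, they obtained exponents $c\|\rho-\sigma\|_1^2$ for independent and for entangled measurements. The one-sample problem with unrestricted measurements is now well understood. Hayashi [5] achieves the reverse sandwiched relative entropy (see also [6]). Ferrezuelo-Oteo, Vazquez-Vilar and Koch [7], building on [8], show that this is the best unitarily invariant guarantee. These tests measure all copies jointly.

This work asks how much of the exponent survives when only $t$ copies can be measured together. We determine the optimal constant asymptotically outside the window $t\asymp d^2$, and up to an absolute factor inside it. The converses allow arbitrary adaptivity and any type I error level below one.

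Several earlier results are close to ours. For $t=1$, the norm bounds of Matthews, Wehner and Winter [9], combined with Pinsker's inequality, already give order $1/d$ with a smaller constant. A gain of order $\sqrt t$ from $t$-copy measurements was found for tomography by Chen, Li and Liu [10] and developed in [11–13]. Wadhwa and Chen [14] study certification with $t$-copy measurements. Those works determine copy complexities up to constant or logarithmic factors. To our knowledge, neither the optimal error exponents nor the sharp constant $\kappa_t$ were known.

The two-sample test, in which both states are unknown, obeys all the same worst-case bounds once the sample size is suitably normalized.

## 2 Problem Setup

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, and let $\mathcal D(\mathcal H)$ be its set of states. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. A *sign* of a Hermitian $\Delta$ is a Hermitian unitary $S$ with $\operatorname{Tr}S\Delta=\|\Delta\|_1$. We write $D_{KL}$ for the classical relative entropy, and $\phi(x)=x-\ln(1+x)\ge0$.

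### 2.1 One-Sample and Two-Sample Tests

Both problems test $H_0:\sigma=\rho$ against $H_1:\sigma\ne\rho$.

- In the **one-sample** problem, $\rho$ is known and we receive $\sigma^{\otimes m}$. Put $N=m$.
- In the **two-sample** problem, we receive $\sigma^{\otimes m}\otimes\rho^{\otimes n}$ and know neither state. We assume $m/(m+n)\to p\in(0,1)$, and put $q=1-p$ and $N=mn/(m+n)$.

A *$t$-copy rule* works in rounds. Each round selects at most $t$ unused copies, possibly from both samples, applies a POVM and discards them. All choices may depend on earlier outcomes and private randomness. Thus $t=1$ means adaptive independent measurements, and $t=\infty$ means no restriction.

Fix $\alpha\in(0,1)$. A constant $c$ is *achievable* if one sequence of $t$-copy rules, not depending on the unknown states, has asymptotic type I error at most $\alpha$ under every null state, and its type II error $\beta$ satisfies

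$$\liminf -\frac1N\ln\beta\ \ge\ c\,\|\rho-\sigma\|_1^2\qquad\text{for every alternative.}$$

The supremum of achievable constants is denoted $c_1(\rho,t)$ in the one-sample problem and $c_2(d,t)$ in the two-sample problem. Put $c_1(d,t)=\inf_\rho c_1(\rho,t)$. A statement about $c(d,t)$ applies to both $c_1(d,t)$ and $c_2(d,t)$.

### 2.2 Keyl's Measurement

For a Young diagram $\lambda$ with $t$ boxes, let $\ell$ be its number of rows, $\lambda'$ its transpose, and $\|\lambda\|^2=\sum_i\lambda_i^2$. For a unitary $U$, let $U_k$ consist of its first $k$ columns, and write $A_k=U_k^\dagger AU_k$. For $g\in\mathbb R^d$, with $g_{d+1}=0$, define

$$\Gamma_g(A,U)=\prod_{k=1}^d(\det A_k)^{g_k-g_{k+1}}.$$

Keyl's measurement [15, 16] on $\tau^{\otimes t}$ returns a pair $(\lambda,U)$. Its law $P_\tau$ has density $n_\lambda\Gamma_\lambda(\tau,U)$ with respect to counting measure times Haar measure. The constants $n_\lambda>0$ satisfy

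$$\sum_\lambda n_\lambda\int\Gamma_\lambda(A,U)\,dU=(\operatorname{Tr}A)^t\qquad(A\ge0).\tag{1}$$

The diagram $\lambda$ is the outcome of measuring the Schur–Weyl isotypic component. It is distributed as the RSK shape of $t$ independent letters drawn from the spectrum of $\tau$.

Let $\mu$ be the RSK shape of a uniform permutation of $t$ elements, so that $\mu$ has the Plancherel law. Define

$$\kappa_t=\frac1t\,\mathbb E\|\mu\|^2 .$$

For example, $\kappa_1=1$, $\kappa_2=3/2$ and $\kappa_3=16/9$.

## 3 Results

Table 1 summarizes the results, of which Theorem 3 is the main one. Each test comes from a Pinsker-type inequality for a measurement, and its type I error tends to zero. Proofs are in the appendix.

**Table 1.** The constant $c$. The two-sample entries of [4] are evaluated at $m=n$.

| Measurements | One-sample in [4] | Two-sample in [4] | Optimal constant, both settings |
|---|---|---|---|
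| Independent, qubit | $1/54$ | $1/108$ | $1/6$ |
| Independent, even $d$ | $1/(86d^3)$ | $1/(172d^3)$ | $1/(2(d+1))$ |
| $t=o(d^2)$ | – | – | $(1+o(1))\,\kappa_t/(2d)$ |
| Any $t$ | – | – | $\Theta(\min\{1,\sqrt t/d\})$ |
| Unrestricted | see Section 3.3 | $1/4$ | $1/4$ |

Throughout, $\omega_d=1$ for even $d$, and $\omega_d=d^2/(d^2-1)$ for odd $d$.

### 3.1 Independent Measurements

**Lemma 1 (Uniform POVM).** *Let $Q_\tau$ be the outcome law of the uniform POVM, or of any projective 3-design. For all states $\rho,\sigma$,*

$$D_{KL}(Q_\rho\|Q_\sigma)\ge\frac{\|\rho-\sigma\|_1^2}{2(d+1)}.$$

**Theorem 1 (Independent Measurements).**

$$\frac1{2(d+1)}\le c(d,1)\le\frac{\omega_d}{2(d+1)}.$$

For qubits, the Pauli measurements are therefore optimal. For a particular nominal state, an effective rank replaces the dimension.

**Theorem 2 (Individual Nominal States).** *For every state $\rho$,*

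$$\frac{2^{-12}}{(\operatorname{Tr}\sqrt\rho)^2}\le c_1(\rho,1)\le\frac{9/4}{(\operatorname{Tr}\sqrt\rho)^2}.$$

A closely related quantity governs the copy complexity of single-copy certification [17], and we borrow the idea of dyadic bucketing from that work.

### 3.2 Measurements on $t$ Copies

For $t>1$ the outcome law is not linear in the state, and variance bounds alone do not give the exponent we need. We prove two inequalities for Keyl's measurement instead.

**Lemma 2 (All States).** *Let $\gamma=d\min\{d,2\sqrt t\}/t$. For all states $\rho,\sigma$ and all Hermitian $S$ with $\|S\|\le1$,*

$$\frac1tD_{KL}(P_\rho\|P_\sigma)\ge\frac{\|\rho-\sigma\|_1^2}{4+2\gamma},\tag{2}$$

$$\frac1tD_{KL}(P_\rho\|P_\sigma)\ge\frac{(\operatorname{Tr}S(\sigma-\rho))^2}{8+8\operatorname{Tr}S^2/\sqrt t}.\tag{3}$$

**Lemma 3 (Well-Conditioned Nominal States).** *For all $L\ge1$ and $\varepsilon>0$ there is $\theta_0>0$ with the following property. If $t\le\theta_0d^2$ and $\frac1{Ld}I\le\rho\le\frac LdI$, then for every state $\sigma$,*

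$$\frac1tD_{KL}(P_\rho\|P_\sigma)\ge(1-\varepsilon)\frac{\kappa_t}{2d}\|\rho-\sigma\|_1^2 .$$

A preprocessing step removes the condition on $\rho$.

**Theorem 3 (Block Measurements).** *In both the one-sample and two-sample problems:*

*(a) For all $d\ge2$ and $t\ge1$,*

$$\frac1{4+2d\min\{d,2\sqrt t\}/t}\ \le\ c(d,t)\ \le\ \min\left\{\frac14,\ \omega_d\,\frac{d\kappa_t+t-2}{2(d^2-1)}\right\}.$$

*In particular, $\frac18\min\{1,\sqrt t/d\}\le c(d,t)\le2\min\{1,\sqrt t/d\}$, and $c(d,t)\to1/4$ as $t/d^2\to\infty$.*

*(b) As $t/d^2\to0$,*

$$c(d,t)=(1+o(1))\frac{\kappa_t}{2d}.$$

*If also $t\to\infty$, then*

$$c(d,t)\sim\frac{128}{27\pi^2}\frac{\sqrt t}{d}.$$

### 3.3 Entangled Measurements

**Theorem 4 (Unrestricted Measurements).** *$c(d,\infty)=1/4$, and $c_1(\rho,\infty)=1/4$ for every pure $\rho$.*

The one-sample value is essentially contained in [5, 7, 8]. We include a short proof that also covers two samples.

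The entangled one-sample theorem of [4] states the constant $1/2$. By Theorem 4, no rule independent of $\sigma$ achieves this. The discrepancy appears to come from applying a bound of [18], stated for the root fidelity, to the squared fidelity. The entangled two-sample exponent of [4] is correct and, for $m=n$, optimal.

## 4 Discussion

Blocks of order $d^2$ copies are necessary and sufficient for a dimension-free constant. Below that scale, the converse is governed by the rows of a random Young diagram, and the achievability proof by its columns. The two agree because the Plancherel measure is invariant under transposition.

Three questions remain open. For $t\asymp d^2$, we determine $c(d,t)$ only up to an absolute factor. For $t=1$ and odd $d$, the factor $\omega_d$ remains. Finally, we identify exponents only, and do not estimate the sublinear terms in $\ln\beta$.

## References

1. C. W. Helstrom, Detection theory and quantum mechanics, *Inform. Control* 10 (1967).
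2. F. Hiai, D. Petz, *Commun. Math. Phys.* 143 (1991); T. Ogawa, H. Nagaoka, *IEEE Trans. Inf. Theory* 46 (2000).
3. W. Hoeffding, Asymptotically optimal tests for multinomial distributions, *Ann. Math. Statist.* 36 (1965).
4. A. Grootveld, H. Yang, B. Chen, V. Gandikota, J. Pollack, Towards quantum universal hypothesis testing, arXiv:2504.16299.
5. M. Hayashi, Another quantum version of Sanov theorem, arXiv:2407.18566.
6. A. Grootveld, A quantum method of types, arXiv:2606.27442.
7. C. Ferrezuelo-Oteo, G. Vazquez-Vilar, T. Koch, On universal quantum hypothesis testing, arXiv:2611.39836.
8. M. Hayashi, K. Fang, Operational interpretation of the reverse sandwiched Rényi divergences in composite quantum hypothesis testing, arXiv:2605.02203.
9. W. Matthews, S. Wehner, A. Winter, Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding, arXiv:0810.2327.
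10. S. Chen, J. Li, A. Liu, An optimal tradeoff between entanglement and copy complexity for state tomography, STOC 2024.
11. A. Pelecanos, J. Spilecki, J. Wright, The debiased Keyl's algorithm, arXiv:2510.07788.
12. U. Keskin, J. Luo, M. Majid, M. Radzihovsky, Tight lower bounds for state tomography with limited entanglement, arXiv:2609.05718.
13. A. Nayak, X. Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514.
14. C. Wadhwa, S. Chen, Optimal quantum state testing even with limited entanglement, arXiv:2604.07460.
15. M. Keyl, Quantum state estimation and large deviations, *Rev. Math. Phys.* 18 (2006).
16. R. O'Donnell, J. Wright, Efficient quantum tomography, STOC 2016.
17. S. Chen, J. Li, R. O'Donnell, Toward instance-optimal state certification with incoherent measurements, COLT 2022.
18. J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu, Sample-optimal tomography of quantum states, STOC 2016.
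19. O. Zeitouni, M. Gutman, On universal hypotheses testing via large deviations, *IEEE Trans. Inf. Theory* 37 (1991).
20. D. Romik, *The Surprising Mathematics of Longest Increasing Subsequences*, Cambridge, 2015.
21. R. Gill, S. Massar, State estimation for large ensembles, *Phys. Rev. A* 61 (2000).
22. H.-Y. Huang, R. Kueng, J. Preskill, Predicting many properties of a quantum system from very few measurements, *Nature Physics* 16 (2020).

## Appendix A Proofs

### A.1 Generic Achievability Result

We apply a classical universal test, in the manner of [3, 19], to the block outcomes.

**Lemma 4.** *Let $\mathcal C_1,\dots,\mathcal C_J$ be closed sets of states. Suppose that for each $j$ there is a POVM on $t$ copies, with compact metric outcome space, whose laws satisfy*

$$D_{KL}(P^j_\tau\|P^j_\sigma)\ge tc\|\tau-\sigma\|_1^2\qquad(\tau\in\mathcal C_j,\ \sigma\in\mathcal D(\mathcal H)).$$

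*Then $c_1(\rho,t)\ge c$ for $\rho\in\bigcup_j\mathcal C_j$. If the interiors of the $\mathcal C_j$ cover $\mathcal D(\mathcal H)$, then $c_2(d,t)\ge c$.*

*Proof.* Metrize weak convergence by $\sum_{i\ge1}2^{-i}|\int f_i\,d(\nu-\nu')|$, where $(f_i)$ is dense in the unit ball of continuous functions. An empirical law of $k$ samples has expected distance at most $k^{-1/2}$ from the true law. Put $\eta=m^{-1/4}$.

For one sample, choose $j$ with $\rho\in\mathcal C_j$ and measure $\lfloor m/t\rfloor$ blocks. Accept if the empirical law is within $\eta$ of $P^j_\rho$. The type I error vanishes by Markov's inequality. Apply Sanov's upper bound to a closed ball of fixed radius about $P^j_\rho$, and let the radius tend to zero. By compactness and lower semicontinuity, the exponent is at least $D_{KL}(P^j_\rho\|P^j_\sigma)/t$.

For two samples, let $r>0$ be such that every ball of states of radius $r$ lies in some $\mathcal C_j$. Use $\lfloor\sqrt m\rfloor$ copies for consistent single-copy tomography, and choose $\mathcal C_j$ containing the $r$-ball about the estimate. Measure the remaining copies in blocks, treating the two samples separately. Accept if both empirical laws are within $\eta$ of $P^j_\tau$ for a common $\tau\in\mathcal C_j$. Again the type I error vanishes.

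For each of the finitely many $j$, the same Sanov argument bounds the type II exponent, normalized by $m+n$, from below by

$$\min_{\tau\in\mathcal C_j}c\left(p\|\tau-\sigma\|_1^2+q\|\tau-\rho\|_1^2\right)\ge c\,pq\|\rho-\sigma\|_1^2 .$$

Since $N\sim pq(m+n)$, this proves the claim. ∎

### A.2 Generic Converse Result

In the converses, the one-sample problem is the case $(p,q)=(0,1)$ with $n=0$. In both problems, $q^2m+p^2n\sim N$.

**Lemma 5.** *Let $H$ be a random traceless Hermitian operator on the support of a state $\tau$, with $\|H\|_1=1$. Put $\sigma=\tau+q\varepsilon H$ and $\rho=\tau-p\varepsilon H$. Suppose that for every POVM on $\sigma^{\otimes a}\otimes\rho^{\otimes b}$ with $a+b\le t$, the Fisher information at $\varepsilon=0$, averaged over $H$, is at most $2C(q^2a+p^2b)$. Then $c_1(\tau,t)\le C$ in the one-sample problem, and $c_2(d,t)\le C$ in the two-sample problem.*

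*Proof.* Write $\mathbb P_0,\mathbb E_0$ for the null law. Let $\Lambda_i$ be the likelihood ratio of round $i$ against the null, given the past. Since $\tau$ is invertible on its support, $\Lambda_i=1+\varepsilon s_i+O(\varepsilon^2)$ with bounded score $s_i$, uniformly over POVMs, outcomes and $H$.

Also $\mathbb E_0[\Lambda_i\mid\text{past}]=1$. Hence $-\ln\Lambda_i$ has the same conditional mean as $\phi(\Lambda_i-1)=\varepsilon^2s_i^2/2+O(\varepsilon^3)$. For small $\varepsilon$, the variables $Z_i=\mathbb E_H[-\ln\Lambda_i]$ are therefore bounded, and

$$\mathbb E_0[Z_i\mid\text{past}]\le C\varepsilon^2(q^2a_i+p^2b_i)+O(\varepsilon^3).$$

There are $O(N)$ rounds, so the martingale part of $\sum_iZ_i$ has $L^2$ norm $O(\sqrt N)$.

The acceptance event $\mathcal A$ eventually has $\mathbb P_0(\mathcal A)\ge(1-\alpha)/2$. Since $\beta=\mathbb E_0[1_{\mathcal A}\prod_i\Lambda_i]$, Jensen's inequality gives

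$$\mathbb E_H[-\ln\beta]\le-\ln\mathbb P_0(\mathcal A)+\mathbb E_0\Big[\sum_iZ_i\,\Big|\,\mathcal A\Big]\le N\big(C\varepsilon^2+O(\varepsilon^3)\big)+o(N).$$

By Fatou's lemma, an achievable $c$ satisfies $c\varepsilon^2\le C\varepsilon^2+O(\varepsilon^3)$. Let $\varepsilon\to0$. ∎

### A.3 Random Young Diagrams

We use the following standard facts (see [20]).

- The Plancherel diagram $\mu$ has the same law as $\mu'$, and $\mathbb E\mu_1\le2\sqrt t$.
- By Greene's theorem, the first $r$ rows of an RSK shape have total length equal to the largest size of a union of $r$ weakly increasing subsequences.
- By the Logan–Shepp–Vershik–Kerov theorem, in coordinates $u=x-y$, $v=x+y$, the boundary of $t^{-1/2}\mu$ converges uniformly in probability to $\Omega(u)=\frac2\pi\big(u\arcsin\frac u2+\sqrt{4-u^2}\big)$ for $|u|\le2$, and to $|u|$ elsewhere.

**Lemma 6.** *Under $P_\tau$, the following hold.*

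1. *$\mathbb E\|\lambda\|^2\le t\kappa_t+t(t-1)\operatorname{Tr}\tau^2$ and $\mathbb E\|\lambda'\|^2\ge t\kappa_t-t(t-1)\operatorname{Tr}\tau^2$.*
2. *$\mathbb E\ell\le\min\{d,2\sqrt t\}$.*
3. *For integers $r\ge1$ with $r\|\tau\|\le1$, $\ \mathbb P(\max\{\lambda_1,\ell\}\ge r)\le2(2e^2t/r^2)^r$.*

*Moreover, $\kappa_t$ is nondecreasing, $\sqrt t/2\le\kappa_t\le2\sqrt t$, and $\kappa_t\sim\frac{256}{27\pi^2}\sqrt t$.*

*Proof.* Break ties in the random word at random. This gives a uniform permutation whose increasing subsequences are weakly increasing in the word. By Greene's theorem, $\lambda$ majorizes $\mu$, and so $\mu'$ majorizes $\lambda'$. This gives item 2, and also $\mathbb E\|\lambda'\|^2\le t\kappa_t\le\mathbb E\|\lambda\|^2$.

The sum of all transpositions acts on component $\lambda$ as the content sum $(\|\lambda\|^2-\|\lambda'\|^2)/2$. Its expectation in $\tau^{\otimes t}$ is $\binom t2\operatorname{Tr}\tau^2$. Item 1 follows.

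Counting decreasing subsequences gives

$$\mathbb P(\ell\ge r)\le\mathbb P(\mu_1'\ge r)\le\binom tr\frac1{r!}\le(e^2t/r^2)^r.$$

Likewise $\mathbb P(\lambda_1\ge r)\le\binom trh_r$, where $h_r$ is the complete symmetric polynomial in the spectrum of $\tau$. We have

$$r!\,h_r=\sum_{\pi\in S_r}\prod_{\text{cycles }z\text{ of }\pi}\operatorname{Tr}\tau^{|z|}\le\prod_{i<r}(1+i\|\tau\|)\le2^r .$$

This proves item 3.

Let $L_r=\mu_1+\dots+\mu_r$. Then $\kappa_t=\mathbb E\|\mu'\|^2/t=1+2\sum_{r\ge1}(1-\mathbb EL_r/t)$. Deleting a random entry of the permutation shows that $\mathbb EL_r/t$ is nonincreasing in $t$, so $\kappa_t$ is nondecreasing. The two bounds on $\kappa_t$ follow from $t^2/\mu_1'\le\|\mu\|^2\le t\mu_1$ and Jensen's inequality.

Finally, $\|\mu\|^2+\|\mu'\|^2=2\iint_\mu(x+y)\,dx\,dy$. The tail bound above lets us discard diagrams with a row or column longer than $3\sqrt t$. The limit shape and the substitution $u=2\sin\vartheta$ then give

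$$\frac{\kappa_t}{\sqrt t}\to\frac14\int_{-2}^2(\Omega^2-u^2)\,du=\frac{256}{27\pi^2}.\qquad∎$$

### A.4 Proof of Lemma 2

Given $(\lambda,U)$, put $g_i=\lambda_i+d+1-2i$ for $i\le\ell$, and $g_i=-\ell$ for $i>\ell$. Let $Y=U\operatorname{diag}(g)U^\dagger$. Then $Y/t$ is a version of the debiased Keyl estimator, whose first two moments were computed in [11]. We need the generating identity

$$\mathbb E_\tau\big[\Gamma_g(B,U)^{-1}\big]=(\operatorname{Tr}\tau B^{-1})^t\qquad(B>0).\tag{4}$$

To prove it, fix $\lambda$. We use a classical Gaussian integral over complex $d\times\ell$ matrices $Z$, whose first $k$ columns we denote by $Z_k$:

$$J=\int e^{-\operatorname{Tr}Z^\dagger BZ}\prod_{k\le\ell}\det(Z_k^\dagger\tau Z_k)^{\lambda_k-\lambda_{k+1}}\,dZ .$$

Write $Z=U_\ell R$, with $R$ upper triangular with positive diagonal. Then $dZ\propto\prod_iR_{ii}^{2(d-i)+1}\,dR\,dU$, and the product in the integrand equals $\Gamma_\lambda(\tau,U)\prod_iR_{ii}^{2\lambda_i}$.

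Factor $B_\ell=T^\dagger T$ with $T$ upper triangular, so that $T_{ii}^2=\det B_i/\det B_{i-1}$. The map $R\mapsto TR$ has Jacobian $\prod_iT_{ii}^{1+2(\ell-i)}$. Integrating out $R$ gives

$$J=C_\lambda\int\Gamma_\lambda(\tau,U)\prod_{i\le\ell}T_{ii}^{-2(g_i+\ell)}\,dU=\frac{C_\lambda}{(\det B)^{\ell}}\int\frac{\Gamma_\lambda(\tau,U)}{\Gamma_g(B,U)}\,dU,$$

where $C_\lambda>0$ does not depend on $B$ or $\tau$. Substituting $Z\mapsto B^{-1/2}Z$ first gives instead

$$J=\frac{C_\lambda}{(\det B)^{\ell}}\int\Gamma_\lambda(B^{-1/2}\tau B^{-1/2},U)\,dU.$$

Equating the two expressions and using (1) proves (4). Differentiating (4) at $B=I$ gives $\mathbb E_\tau Y=t\tau$.

The sequence $g$ is nonincreasing, and $g_d\ge-\ell$. Hence

$$-\ln\Gamma_g(B,U)=\operatorname{Tr}Y(I-B)+\sum_k(g_k-g_{k+1})\operatorname{Tr}\phi(B_k-I)\ge\operatorname{Tr}Y(I-B)-\ell\operatorname{Tr}\phi(B-I).$$

Apply the variational inequality $D_{KL}(P_\rho\|P_\sigma)\ge\mathbb E_\rho h-\ln\mathbb E_\sigma e^h$ with $h=-\ln\Gamma_g(B,U)$. By (4) and Lemma 6,

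$$\frac1tD_{KL}(P_\rho\|P_\sigma)\ge1-\operatorname{Tr}\rho B-\ln\operatorname{Tr}\sigma B^{-1}-\frac\gamma d\operatorname{Tr}\phi(B-I).\tag{5}$$

For (2), let $S$ be a sign of $\sigma-\rho$. Put $\tilde\rho=(\rho+\gamma I/d)/(1+\gamma)$ and $B=e^{\theta S}/\operatorname{Tr}\tilde\rho e^{\theta S}$. The right side of (5) becomes

$$\frac{\gamma\theta}d\operatorname{Tr}S-(1+\gamma)\ln\operatorname{Tr}\tilde\rho e^{\theta S}-\ln\operatorname{Tr}\sigma e^{-\theta S}\ \ge\ \theta\|\rho-\sigma\|_1-(2+\gamma)\frac{\theta^2}2,$$

where we applied Hoeffding's lemma to both logarithms. Optimizing over $\theta$ gives (2).

For (3), take $B=I+\theta S$ with $|\theta|\le1/2$. Use $B^{-1}\le I-\theta S+2\theta^2I$, together with $-\ln x\ge1-x$ and $\phi(x)\le x^2$ for $|x|\le1/2$. The right side of (5) is then at least

$$\theta\operatorname{Tr}S(\sigma-\rho)-2\theta^2\big(1+\operatorname{Tr}S^2/\sqrt t\big).$$

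The maximizing $\theta$ has $|\theta|\le1/2$ and gives (3). ∎

### A.5 Proof of Lemma 3

Put $\Delta=\sigma-\rho$, $\delta=\|\Delta\|_1\le2$ and $X_k=\rho_k^{-1/2}\Delta_k\rho_k^{-1/2}$. Differentiating (1) at $\rho$ in the direction $\Delta$ gives $\mathbb E_\rho\sum_k(\lambda_k-\lambda_{k+1})\operatorname{Tr}X_k=0$. Therefore

$$D_{KL}(P_\rho\|P_\sigma)=\mathbb E_\rho\sum_k(\lambda_k-\lambda_{k+1})\operatorname{Tr}\phi(X_k),\tag{6}$$

and every term is nonnegative.

Let $S$ be the traceless part of a sign of $\Delta$. Then

$$\|S\|\le2,\qquad\operatorname{Tr}S^2\le d,\qquad\|S\|_1\le d,\qquad\operatorname{Tr}S\Delta=\delta.$$

Fix a large constant $K$ and put $w=K\sqrt t$. Call $\lambda$ *regular* if $\lambda_1,\ell\le w$. Asymptotic notation refers to $t/d^2\to0$ with $K,L$ fixed, and is uniform in all other variables.

In Steps 1–3 we condition on a regular $\lambda$. Thus $U$ has density proportional to $\Gamma_\lambda(\rho,U)$.

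**Step 1: concentration.** Any unit vector can be mapped to any other by a unitary $V$ that fixes a subspace of codimension two. The forms $\rho$ and $V^\dagger\rho V$ agree on that subspace. Their compressions to a $k$-dimensional subspace therefore have determinants that differ only through Schur complements of size at most two. These complements have eigenvalues in $[\frac1{Ld},\frac Ld]$, so the determinants differ by a factor of at most $L^4$. Hence

$$\Gamma_\lambda(\rho,VU)\le L^{4w}\Gamma_\lambda(\rho,U).$$

It follows that, for each fixed unit vector $x$, the density of $Ux$ relative to the uniform law on the sphere is at most $L^{4w}$.

Put $\eta=(w/d)^{1/4}$ and

$$\mathcal G=\{\|S_\ell\|\le\eta,\ \|d\rho_\ell-I\|\le\eta\}.$$

The operators $S$ and $d\rho-I$ are traceless and have bounded norm. Apply Lévy's concentration inequality at each point of a $\frac14$-net of the unit sphere of $\mathbb C^\ell$, which can be chosen with at most $81^w$ points. For a constant $c_L>0$, and $t/d^2$ small enough, this gives

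$$\mathbb P(\mathcal G^c)\le4(81L^4)^we^{-c_L\eta^2d}\le d^{-4}.$$

The last step holds because $\eta^2d=\sqrt{wd}$ is at least $\sqrt d$ and much larger than $w$.

**Step 2: integration by parts.** Write $\Pi_k=U_kU_k^\dagger$. Fix $k\le\ell$, abbreviate $\Pi=\Pi_k$, and put

$$W=\sum_j(\lambda_j-\lambda_{j+1})U_j\rho_j^{-1}U_j^\dagger,\qquad R=[W,\rho].$$

Along $U\mapsto e^{sH}U$ with $H$ anti-Hermitian, the derivative of $\Pi$ is $[H,\Pi]$, and that of $\ln\Gamma_\lambda(\rho,U)$ is $\operatorname{Tr}HR$. Invariance of Haar measure gives

$$\mathbb E[\partial_HF+\operatorname{Tr}(HR)F]=0$$

for $F=\Pi$ and $F=\Pi S\Pi$. By complex linearity, this also holds when $H$ is a matrix unit $E_{ab}$. Multiply on the left by $E_{ba}$ and sum over $a,b$, using $\sum_{a,b}E_{ba}AE_{ab}=(\operatorname{Tr}A)I$. We obtain

$$d\,\mathbb E\Pi=kI-\mathbb E[R\Pi],\tag{7}$$

$$d\,\mathbb E[\Pi S\Pi]=kS\,\mathbb E\Pi-\mathbb E[(\operatorname{Tr}S_k)\Pi]+\mathbb E[\operatorname{Tr}S_k]\,I-\mathbb E[R\Pi S\Pi].\tag{8}$$

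Let $\zeta=\|\mathbb E\Pi_\ell\|$. Since $0\le W\le wLd\,\Pi_\ell$ and $\|\rho\|\le L/d$, we have $\|R\|\le2L^2w$. For unit vectors $x$, the same bounds give

$$(\mathbb E\|Rx\|^2)^{1/2}\le2L^2w\sqrt\zeta.$$

As $R^\dagger=-R$, Cauchy–Schwarz shows that any random matrix with $A=A\Pi_\ell$ satisfies

$$\|\mathbb E[RA]\|\le2L^2w\,\zeta\,\sup\|A\|.\tag{9}$$

Taking $k=\ell$ in (7) gives $d\zeta\le w+2L^2w\zeta$, so $\zeta\le2w/d$. For general $k$, (7) then gives $\|\mathbb E\Pi-kI/d\|=O(w^2/d^2)$.

On $\mathcal G$ we have $|\operatorname{Tr}S_k|\le\eta w$ and $\|\Pi S\Pi\|\le\eta$. By (9) and the bound on $\zeta$, the second and fourth terms on the right of (8) have norm $O(\eta w^2/d+wd^{-4})$. Hence, for a scalar $b$,

$$\Big\|\mathbb E[\Pi S\Pi]-\frac{k^2}{d^2}S-bI\Big\|=o(w^2/d^2).$$

Pairing this with the traceless operators $\Delta$ and $S$ yields

$$\mathbb E\operatorname{Tr}S_k\Delta_k=\frac{\delta\,(k^2+o(w^2))}{d^2},\qquad\mathbb E\operatorname{Tr}S_k^2\le\frac{k^2+o(w^2)}d.\tag{10}$$

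**Step 3: the contribution of one column.** Let $X\ge-I$, and let $A$ be Hermitian with $\|A\|<1$. Apply $\ln\det M\le\operatorname{Tr}(M-I)$ to $M=(I-A)^{1/2}(I+X)(I-A)^{1/2}$. This gives

$$\operatorname{Tr}\phi(X)\ge\operatorname{Tr}AX-\operatorname{Tr}\phi(-A)\ge\operatorname{Tr}AX-\frac{\operatorname{Tr}A^2}{2(1-\|A\|)}.$$

On $\mathcal G$, take $X=X_k$ and $A=\delta d\,\rho_k^{1/2}S_k\rho_k^{1/2}$. Then

$$\|A\|=O(\eta),\qquad\operatorname{Tr}AX_k=\delta d\operatorname{Tr}S_k\Delta_k,\qquad\operatorname{Tr}A^2\le(1+\eta)^2\delta^2\operatorname{Tr}S_k^2.$$

Off $\mathcal G$, use $\phi\ge0$. Since $|\operatorname{Tr}S_k\Delta_k|\le2\delta$, restricting the linear term to $\mathcal G$ costs at most $2\delta^2d^{-3}$. Thus (10) gives

$$\mathbb E\operatorname{Tr}\phi(X_k)\ge\frac{\delta^2}{2d}\big(k^2-o(w^2)\big).$$

**Step 4: summation.** We have $\sum_k(\lambda_k-\lambda_{k+1})k^2=\|\lambda'\|^2$, and the weights sum to $\lambda_1\le w$. So (6) gives

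$$D_{KL}(P_\rho\|P_\sigma)\ge\frac{\delta^2}{2d}\Big(\mathbb E_\rho\big[\|\lambda'\|^2;\ \lambda\text{ regular}\big]-o(t^{3/2})\Big).$$

By Lemma 6, $\mathbb E_\rho\|\lambda'\|^2\ge t\kappa_t-Lt^2/d=t\kappa_t-o(t^{3/2})$. By the same lemma, irregular diagrams contribute at most $2t^2(2e^2/K^2)^{K\sqrt t}$. Choose $K$ so that this is at most $\varepsilon t^{3/2}/4$ for every $t\ge1$. Since $t\kappa_t\ge t^{3/2}/2$, the lemma follows. ∎

### A.6 Proof of Theorem 3

**Lower bound in (a).** Combine (2) with Lemma 4.

**Upper bound in (a).** The bound $1/4$ is proved in A.7. For the other bound we average Fisher information over directions, as in [21] and [10, 12], keeping exact constants.

Take $\tau=I/d$, a Haar-random projector $\Pi$ of rank $k=\lfloor d/2\rfloor$, and

$$H=\frac\Pi{2k}-\frac{I-\Pi}{2(d-k)}.$$

Then $\|H\|_1=1$ and $\operatorname{Tr}H^2=\omega_d/d$. Let $G^\circ$ denote the traceless part of a Hermitian $G$. Unitary invariance gives

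$$\mathbb E_H(\operatorname{Tr}HG)^2=\frac{\omega_d\,\|G^\circ\|_2^2}{d(d^2-1)}.$$

A POVM on $a+b$ copies has the form $d^{a+b}\xi_x\,\nu(dx)$, where $\nu$ is the null law and each $\xi_x$ is a state. Let $G_1$ and $G_2$ be the sums of the one-copy marginals of $\xi_x$ over the first $a$ and the last $b$ copies. The score in Lemma 5 is $d\operatorname{Tr}H(qG_1-pG_2)$.

Sums of one-copy operators commute with the Schur–Weyl projectors. Hence $G_1$ is a convex combination of the corresponding operators for the isotypic components of the first $a$ copies. In component $\lambda$, the spectrum of that operator is a convex combination of weights, each majorized by $\lambda$. So $\|G_1\|_2^2$ is at most the mean of $\|\lambda\|^2$ in $\xi_x$.

Since $\int\xi_x\,d\nu$ is maximally mixed, Lemma 6 gives

$$\int\|G_1^\circ\|_2^2\,d\nu\le a\kappa_a+\frac{a(a-1)}d-\frac{a^2}d\le a\Big(\kappa_t-\frac1d\Big).$$

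The same holds for $G_2$ with $b$ in place of $a$. Positivity of $G_1,G_2$ gives $-\operatorname{Tr}G_1^\circ G_2^\circ\le ab/d$. Also $2pq\,ab\le(t-1)(q^2a+p^2b)$. The averaged Fisher information is therefore at most

$$\frac{\omega_d\,d}{d^2-1}\,(q^2a+p^2b)\Big(\kappa_t+\frac{t-2}d\Big).$$

Lemma 5 gives the upper bound. The remaining claims in (a) follow from the two bounds and $\kappa_t\le2\sqrt t$.

**Part (b).** The upper bound follows from (a) and $\kappa_t\ge\sqrt t/2$.

For the lower bound, fix $\varepsilon\in(0,1/8)$ and put $L_0=96/\varepsilon^3$. For a projector $Q$ with $\operatorname{rank}(I-Q)\le d/L_0$, define

$$\mathcal C_Q=\{\tau:\|Q\tau Q\|\le2L_0/d\}.$$

Every state $\tau$ is interior to such a set: take $Q$ to be its spectral projector for eigenvalues at most $L_0/d$. By compactness, finitely many of these interiors cover $\mathcal D(\mathcal H)$.

Define the channel

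$$\Phi(\tau)=(1-\varepsilon)Q\tau Q+\big(\operatorname{Tr}\tau-(1-\varepsilon)\operatorname{Tr}Q\tau\big)\frac Id .$$

For $\tau\in\mathcal C_Q$, the state $\Phi(\tau)$ meets the hypothesis of Lemma 3 with $L=2L_0+1$.

Measure a block as follows. With probability $1-\varepsilon$, apply $\Phi$ to each copy and then Keyl's measurement. Otherwise, apply Keyl's measurement directly. Record which choice was made. The resulting relative entropy $D$ between $\tau\in\mathcal C_Q$ and $\sigma$ is the weighted average of the two relative entropies.

Put $\Delta=\sigma-\tau$, $\delta=\|\Delta\|_1$ and $u=\|\Delta-Q\Delta Q\|_1$. Since $|\operatorname{Tr}Q\Delta|\le u$, we have $\|\Phi(\Delta)\|_1\ge(1-\varepsilon)(\delta-2u)$.

*Case $u\le\varepsilon\delta$.* For small $t/d^2$, Lemma 3 gives

$$\frac Dt\ge(1-\varepsilon)^4(1-2\varepsilon)^2\frac{\kappa_t}{2d}\delta^2\ge(1-8\varepsilon)\frac{\kappa_t}{2d}\delta^2 .$$

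*Case $u>\varepsilon\delta$.* Let $S_0$ be a sign of $\Delta-Q\Delta Q$, and put $S=(S_0-QS_0Q)/2$. Then $\|S\|\le1$, $\operatorname{rank}S\le2d/L_0$ and $\operatorname{Tr}S\Delta=u/2$. When $L_0\sqrt t\le d$, inequality (3) gives

$$\frac Dt\ge\frac{\varepsilon^3\delta^2}{32\big(1+2d/(L_0\sqrt t)\big)}\ge\frac{\sqrt t}d\delta^2\ge\frac{\kappa_t}{2d}\delta^2 .$$

Lemma 4 now gives $c(d,t)\ge(1-8\varepsilon)\kappa_t/(2d)$ whenever $t/d^2$ is small enough. The last claim of (b) follows from Lemma 6. ∎

### A.7 Proof of Theorem 4

The lower bound follows from (2) and Lemma 4 by letting $t\to\infty$.

For the upper bound we use a phase orbit, as in [7, 8]. Write $v_s=|0\rangle+s|1\rangle$, and take the null state $|0\rangle$. For $|z|=1$, let $\sigma$ and $\rho$ be the pure states proportional to $v_{q\varepsilon z}$ and $v_{-p\varepsilon z}$. Then $\|\rho-\sigma\|_1^2=4\varepsilon^2+O(\varepsilon^4)$.

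If $T$ is the acceptance operator, the function

$$z\mapsto\ln\big\|T^{1/2}\big(v_{q\varepsilon z}^{\otimes m}\otimes v_{-p\varepsilon z}^{\otimes n}\big)\big\|^2$$

is subharmonic on $\mathbb C$. Its value at zero is $\ln\mathbb P_0(\mathcal A)$. Normalizing the vectors and using the mean value inequality on the unit circle gives

$$\mathbb E_z[-\ln\beta]\le-\ln\mathbb P_0(\mathcal A)+(q^2m+p^2n)\varepsilon^2 .$$

By Fatou's lemma, an achievable $c$ satisfies $c\,(4\varepsilon^2+O(\varepsilon^4))\le\varepsilon^2$. Hence $c\le1/4$. ∎

### A.8 Proofs of Lemma 1 and Theorems 1 and 2

For a single-copy POVM, the outcome density $f_\tau$ is linear in $\tau$. Put $\tau_s=\sigma+s(\rho-\sigma)$. For any bounded statistic $h$, Taylor's formula and Cauchy–Schwarz give

$$D_{KL}(f_\rho\|f_\sigma)=\int_0^1(1-s)\int\frac{(f_\rho-f_\sigma)^2}{f_{\tau_s}}\,ds\ \ge\ \frac{(\mathbb E_\rho h-\mathbb E_\sigma h)^2}{2\max_s\operatorname{Var}_{\tau_s}h}.\tag{11}$$

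Consider the uniform POVM in dimension $e$, with outcome $\psi$. Use the shadow statistic $h=(e+1)\langle\psi|S|\psi\rangle-\operatorname{Tr}S$ of [22]. Put $a=\operatorname{Tr}\tau S$ and $V=\operatorname{Tr}S^2+2\operatorname{Tr}\tau S^2$. The first three Haar moments give $\mathbb E_\tau h=a$ and

$$\mathbb E_\tau h^2=\frac{(e+1)V+a^2-(a+\operatorname{Tr}S)^2}{e+2}\le\frac{(e+1)V+a^2}{e+2}\le V.\tag{12}$$

**Lemma 1 and Theorem 1.** Take $e=d$, and let $S$ be a sign of $\rho-\sigma$. Then $V=d+2$, so (12) gives $\operatorname{Var}_\tau h\le d+1$ for every $\tau$. Lemma 1 follows from (11). Only three moments were used, so the proof covers 3-designs. Theorem 1 follows from Lemma 4 and the upper bound in Theorem 3(a). ∎

**Theorem 2, lower bound.** Let $\rho$ have eigenvalues $x_1\ge x_2\ge\cdots$ and eigenvectors $e_i$. Let $Q_j$ project onto the $e_i$ with $i\ge2^j$. Put

$$b_j=(2^j\operatorname{Tr}\rho Q_j)^{1/2},\qquad b=1+\sum_{j\ge0}b_j.$$

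With probability $1/b$, measure in the eigenbasis of $\rho$. With probability $b_j/b$, use the POVM consisting of $I-Q_j$ and the uniform POVM on the range of $Q_j$. Record which choice was made.

Let $\Delta=\sigma-\rho$. Let $j_0$ be the first index with $\operatorname{Tr}\sigma Q_j>2\operatorname{Tr}\rho Q_j$ or $Q_j=0$. Put

$$\delta_*=\|Q_{j_0}\Delta Q_{j_0}\|_1,\qquad\delta_j=\|Q_j\Delta Q_j-Q_{j+1}\Delta Q_{j+1}\|_1.$$

Then $\|\Delta\|_1\le\delta_*+\sum_{j<j_0}\delta_j$.

We have $\delta_*\le\operatorname{Tr}(\sigma+\rho)Q_{j_0}\le3\operatorname{Tr}\Delta Q_{j_0}$. By Pinsker's inequality, the eigenbasis measurement has relative entropy at least $2\delta_*^2/9$.

Now let $j<j_0$. If $b_j=0$, then $\delta_j=0$, and we omit this index. Otherwise, let $S_0$ be a sign of the operator defining $\delta_j$, and put $S=(Q_jS_0Q_j-Q_{j+1}S_0Q_{j+1})/2$. Then $\|S\|\le1$, $\operatorname{rank}S\le2^{j+1}$ and $\operatorname{Tr}S\Delta=\delta_j/2$.

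Use the statistic $h$ on the range of $Q_j$, and set $h=0$ on the outcome $I-Q_j$. By (12),

$$\mathbb E_{\tau_s}h^2\le2^{j+2}\operatorname{Tr}\tau_sQ_j\le8b_j^2.$$

By (11), this measurement has relative entropy at least $\delta_j^2/(64b_j^2)$. Cauchy–Schwarz bounds the total relative entropy from below by

$$\frac1{64b}\Big(\delta_*^2+\sum_{j<j_0}\frac{\delta_j^2}{b_j}\Big)\ge\frac{\|\Delta\|_1^2}{64b^2}.$$

Finally, $\operatorname{Tr}\rho Q_j\le\sum_{l\ge j}2^lx_{2^l}$, so

$$\sum_jb_j\le(2+\sqrt2)\sum_l2^l\sqrt{x_{2^l}}\le7\operatorname{Tr}\sqrt\rho.$$

Thus $b\le8\operatorname{Tr}\sqrt\rho$, and Lemma 4 gives the lower bound.

**Theorem 2, upper bound.** For pure $\rho$, use Theorem 4. Otherwise let $r=\operatorname{rank}\rho$ and $k=\lfloor r/2\rfloor$, and put

$$\Sigma=\sum_{i\le k}\sqrt{x_i}\ \ge\ \tfrac13\operatorname{Tr}\sqrt\rho.$$

Let $\Pi$ project onto $e_{k+1},\dots,e_r$, and let $y_1,\dots,y_k$ be a Haar-random orthonormal family in its range. Put

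$$H=\frac1{2\Sigma}\sum_{i\le k}\sqrt{x_i}\,\big(|e_i\rangle\langle y_i|+|y_i\rangle\langle e_i|\big),$$

so that $\|H\|_1=1$. For any $E\ge0$,

$$\mathbb E_H(\operatorname{Tr}HE)^2=\frac{\sum_{i\le k}x_i\|\Pi Ee_i\|^2}{2\Sigma^2(r-k)}\le\frac{\operatorname{Tr}(\rho E)\operatorname{Tr}(\Pi E)}{2\Sigma^2(r-k)}.$$

Divide by $\operatorname{Tr}\rho E$ and integrate over the elements $E$ of a POVM. The averaged Fisher information is at most $1/(2\Sigma^2)$. Lemma 5 gives

$$c_1(\rho,1)\le\frac1{4\Sigma^2}\le\frac{9/4}{(\operatorname{Tr}\sqrt\rho)^2}.\qquad∎$$
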